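# SOLUTION SETS OF QUASI-REGULAR INCLUSIONS AND THE GAUSS–NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng based their convergence theory for the Gauss–Newton method on quasi-regular points of an inclusion $F(x)\in C$. We determine which subsets of Euclidean space $\mathbb R^v$, $v\ge2$, can be solution sets under this hypothesis, when $F$ is any map with locally Lipschitz derivative and $C$ is any finite-dimensional closed convex set. A nonempty closed set is the solution set of an inclusion with infinite quasi-regular radius if and only if it is prox-regular and its complement has no bounded component. For compact sets, prescribing a majorant $\beta$ of the quasi-regular bound function imposes no further restriction if $\int^\infty dt/\beta(t)$ converges, and imposes exactly smooth cellularity if it diverges. For every prox-regular set we also find the supremum of the quasi-regular radii and the best local constant in the Kantorovich-type criterion. The characterizations fail if $F$ is required to be twice differentiable.

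**Key words.** Gauss–Newton method, convex composite optimization, quasi regularity, prox-regular set, cellular set

**AMS subject classifications.** Primary, 49J53, 65H10; Secondary, 90C30, 57R70

**1. Introduction.** Let $h$ be a real-valued convex function on $\mathbb R^m$ with a nonempty set $C$ of minimizers, and let $F:\mathbb R^v\to\mathbb R^m$ have a locally Lipschitz derivative. We are concerned with the problem
$$\min_{x\in\mathbb R^v}h(F(x))\tag{1.1}$$
in the case where the inclusion
$$F(x)\in C\tag{1.2}$$
is solvable. Both problems then have the solution set $S=F^{-1}(C)$. Every nonempty closed convex set $C$ occurs here, since one may take $h=d(\cdot,C)$. Put
$$\mathcal D(x)=\{d\in\mathbb R^v: F(x)+F'(x)d\in C\}.$$
As long as these sets are nonempty, the Gauss–Newton method in its basic form (Algorithm A$(1,+\infty,x_0)$ of [16]) reads
$$x_{k+1}=x_k+d_k,\qquad d_k=\text{the element of least norm in }\mathcal D(x_k).\tag{1.3}$$

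Burke and Ferris [7] analyzed the method near *regular* points, those satisfying
$$\ker F'(x_0)^T\cap(C-F(x_0))^\ominus=\{0\},\tag{1.4}$$
where $\ominus$ denotes the negative polar. Li and Ng [16] weakened this assumption. They call $x_0$ *quasi-regular* if, for some $r>0$ and some positive nondecreasing function $\beta$,
$$\mathcal D(x)\ne\emptyset\quad\text{and}\quad d(0,\mathcal D(x))\le\beta(\|x-x_0\|)\,d(F(x),C)\tag{1.5}$$
whenever $\|x-x_0\|<r$. The supremum of such $r$ is the *quasi-regular radius* $\mathbf r_{x_0}$, and the infimum of such $\beta$ is the *quasi-regular bound function* $\beta_{x_0}$. Their convergence criterion is expressed through $\mathbf r_{x_0}$, $\beta_{x_0}$, and a Lipschitz modulus $L$ of $F'$. The notion was taken up in later work, for instance [9, 13].

Quasi regularity is a property of the pair $(F,C)$, and one set $S$ can be described by many pairs. When the hypothesis fails, one would like to know whether the formulation or the set is responsible. We therefore ask: *which sets are solution sets of quasi-regular inclusions, and what limits does the set place on $\mathbf r_{x_0}$, $\beta_{x_0}$, and $L$?* For $v\ge2$ and Euclidean norms, with $m$, $F$, and $C$ free, section 5 gives the following answers.

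* A nonempty closed set can be described so that all its points are quasi-regular if and only if it is prox-regular. For such a set, the only obstacles to enlarging $\mathbf r_{x_0}$ are the bounded components of its complement. If there are none, $\mathbf r_{x_0}=+\infty$ is attained (Theorem 5.1).
* For a compact prox-regular set with no such component, every bound $\beta$ with $\int_0^\infty dt/\beta(t)<\infty$ can be achieved on all of $\mathbb R^v$. A bound with divergent integral can be achieved if and only if the set is smoothly cellular. In that case (1.3) can also be made to converge from every initial point (Theorem 5.2).
* Near a point of a prox-regular set, the infimum of the products $\beta L$ of constants is the curvature of the set there (Theorem 5.3).

That qualification conditions and error bounds lead to prox-regularity is known; see [1], and [14] for estimates in the case of equations. Conversely, sets of positive reach are sublevel sets of semiconvex functions [3]. Such a representation gives an inclusion with smooth $F$ and an error bound, but it does not make the linearized inclusions solvable. Example 6.4 shows that in general no smooth $F$ can achieve both. The local geometry of solution sets at regular points is studied in [15]. For $C=\{0\}$, an error bound forces $S$ to be a manifold [4], and the everywhere regular case is the problem of realizing a manifold as a fiber of a submersion, treated in [11]. We know of no earlier characterization for quasi-regular inclusions.

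The main new step is Proposition 4.2. It turns a scalar function into a cone inclusion which is quasi-regular everywhere except at the critical points of that function outside $S$. The topological ideas used afterwards are classical: pushing critical points to infinity (cf. [19]), Brown's cellular sets and monotone unions of cells [5, 6], the relation between cellularity and global attraction [10], and Hadamard's integral condition (cf. [20]).

**2. Preliminaries.** Throughout, $v\ge2$, all norms are Euclidean, $S\subseteq\mathbb R^v$ is nonempty and closed, and $\delta(x)=d(x,S)$. Open and closed balls are written $\mathbf B(x,r)$ and $\overline{\mathbf B}(x,r)$. "Smooth" means $C^\infty$, and diffeomorphisms are smooth. A map is $C^{1,1}$ if its derivative is locally Lipschitz. For a map on $\mathbb R^v$, this is equivalent to the $L$-average Lipschitz condition of [16] holding, for some function $L$, on all balls about $x_0$. A *cutoff* is a smooth function $\mathbb R^v\to[0,1]$ that equals $1$ on a neighborhood of $S$.

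DEFINITION 2.1. *A* description *of $S$ is a pair $(F,C)$, where $F:\mathbb R^v\to\mathbb R^m$ is $C^{1,1}$, $C\subseteq\mathbb R^m$ is closed and convex, and $F^{-1}(C)=S$. Its* residual *is $\rho(x)=d(F(x),C)$.*

A point is quasi-regular exactly when (1.5) holds near it with a constant $\beta$. By compactness, $\mathbf r_{x_0}$ is thus the distance from $x_0$ to the set of points that are not quasi-regular. We put $\mathbf r_{x_0}=0$ if $x_0$ belongs to that set.

DEFINITION 2.2. (a) *$S$ is* prox-regular *if every point in some neighborhood of $S$ has a unique nearest point in $S$* (cf. [21]).

(b) *A* hole *of $S$ is a bounded component of $\mathbb R^v\setminus S$.*

(c) *A compact set $S$ is* smoothly cellular *if, for each neighborhood $W$ of $S$, there is a diffeomorphism $\Gamma$ of $\mathbb R^v$ with $S\subseteq\Gamma(\mathbf B(0,1))$ and $\Gamma(\overline{\mathbf B}(0,1))\subseteq W$.*

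The following facts are contained in [8, Theorem 4.8].

LEMMA 2.3. *A prox-regular set $S$ has an open neighborhood $\Omega$ with the following properties.*

(i) *The nearest point map $\pi:\Omega\to S$ is single-valued and locally Lipschitz. For $\bar x\in S$, its Lipschitz constant on $\mathbf B(\bar x,r)$ is at most $1+o(1)$ as $r\to0$.*

(ii) *On $\Omega$ one has $\nabla\delta^2(x)=2(x-\pi(x))$. Thus $\delta^2$ is $C^{1,1}$ on $\Omega$, and $\delta$ is $C^{1,1}$ on $\Omega\setminus S$ with gradient $n(x):=(x-\pi(x))/\delta(x)$.*

(iii) *For each bounded set $Q$ there is $a>0$ such that*
$$\langle n(x),q-\pi(x)\rangle\le\frac{\|q-\pi(x)\|^2}{2a}\quad\text{for all }x\in(Q\cap\Omega)\setminus S,\ q\in S.\tag{2.1}$$
*Equivalently, $\mathbf B(\pi(x)+a\,n(x),a)$ does not meet $S$.*

The next lemma is a global form of the known semiconvexity of $\delta$.

LEMMA 2.4. *If $S$ is prox-regular, there are a smooth function $w$ and a finite convex function $u$ on $\mathbb R^v$ such that $u=w+\delta$ near $S$.*

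*Proof.* Consider a small ball about a point of $S$, on which $\pi$ has Lipschitz constant at most $2$. For $x,y$ in this ball with $x\notin S$, (2.1) gives
$$\delta(y)\ge\langle n(x),y-\pi(y)\rangle\ge\delta(x)+\langle n(x),y-x\rangle-\frac2a\|y-x\|^2 .$$
For $x\in S$ the resulting inequality holds with $0$ in place of $n(x)$. Hence $\delta+\frac2a\|\cdot\|^2$ is convex on the ball.

Let $\zeta$ be a cutoff with support in $\Omega$. Since $\zeta\delta$ is $C^{1,1}$ off $S$, compactness gives a nondecreasing function $c\ge0$ such that $\zeta\delta+c(\|x\|^2)\|\cdot\|^2$ is convex near $x$, for each $x$. Take a smooth convex function $\omega$ with $\omega'>c$ on $[0,\infty)$, and put $w(x)=\omega(\|x\|^2)$. Then $\nabla^2w(x)\succeq2\omega'(\|x\|^2)I$. So $u=w+\zeta\delta$ is locally convex, and therefore convex. $\square$

We also need the property that appears in Arakelian's approximation theorem.

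LEMMA 2.5. *Let $S$ be prox-regular without holes, and let $r>0$. Let $H_r$ be the union of $\overline{\mathbf B}(0,r)$ and all bounded components of $\mathbb R^v\setminus(S\cup\overline{\mathbf B}(0,r))$. Then $H_r$ is bounded.*

*Proof.* Choose $a\in(0,\frac12)$ as in Lemma 2.3(iii) for the sphere $\|x\|=r+1$, and so small that all points of this sphere with $\delta<a$ lie in $\Omega$.

Let $V$ be one of the bounded components. Its boundary meets $\overline{\mathbf B}(0,r)$, since otherwise $V$ would be a hole. So if $V\not\subseteq\overline{\mathbf B}(0,r+1)$, then $V$ contains a point $x$ with $\|x\|=r+1$. This point lies in an open ball of radius $a$ that misses $S$, namely $\mathbf B(x,a)$ if $\delta(x)\ge a$ and $\mathbf B(\pi(x)+a\,n(x),a)$ otherwise. That ball is contained in $V\cap\mathbf B(0,r+2)$. Comparing volumes shows that there are only finitely many such $V$. $\square$

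**3. Necessary conditions.** In this section $(F,C)$ is an arbitrary description of $S$. The arguments for Lemma 3.1 and Proposition 3.2 are standard in the theory of error bounds.

LEMMA 3.1. (i) *The residual $\rho$ is $C^1$ off $S$, and $\rho(x)\le\|\nabla\rho(x)\|\,\|d\|$ for all $x\notin S$ and $d\in\mathcal D(x)$.*

(ii) *If (1.5) holds near $\bar x\in S$ with a constant $\beta$, then*
$$\delta(x)\le\beta\rho(x)\quad\text{for all }x\text{ near }\bar x.\tag{3.1}$$

(iii) *Suppose that (3.1) holds at $\bar x\in S$. Let $\nu$ be a unit vector with $\langle\nu,q-\bar x\rangle\le o(\|q-\bar x\|)$ for $q\in S$. Then $\nu=F'(\bar x)^T\lambda$ for some $\lambda\in(C-F(\bar x))^\ominus$.*

*Proof.* (i) The function $d(\cdot,C)$ is convex, and it is $C^1$ off $C$. Its gradient inequality gives $\rho(x)+\langle\nabla\rho(x),d\rangle\le0$ for $d\in\mathcal D(x)$.

(ii) Let $x$ be so close to $\bar x$ that (1.5) holds on $\mathbf B(x,\delta(x))$. Suppose that $\beta'\rho(x)<\delta(x)$ for some $\beta'>\beta$. A minimizer $y$ of $\rho+\|\cdot-x\|/\beta'$ satisfies $\|y-x\|\le\beta'\rho(x)<\delta(x)$. Hence $y\notin S$ and $\|\nabla\rho(y)\|\le1/\beta'$. But (i) and (1.5) give $\|\nabla\rho(y)\|\ge1/\beta$, a contradiction.

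(iii) Comparing $x$ with a nearest point of $S$, we get
$$\langle\nu,x-\bar x\rangle\le\delta(x)+o(\|x-\bar x\|)\le\beta\,d\big(F(\bar x)+F'(\bar x)(x-\bar x),C\big)+o(\|x-\bar x\|).$$
So $\nu$ is a subgradient at $0$ of the convex function $z\mapsto\beta\,d(F(\bar x)+F'(\bar x)z,C)$. The convex chain rule provides $\lambda$. $\square$

PROPOSITION 3.2. *If an estimate (3.1) holds at each $\bar x\in S$, then $S$ is prox-regular. In particular, this is so if every point of $S$ is quasi-regular.*

*Proof.* Let $L$ be a Lipschitz constant of $F'$ near $\bar x$. Let $p,q\in S$ be near $\bar x$ and put $z=(p+q)/2$. Then $F(z)$ is within $L\|p-q\|^2/8$ of $(F(p)+F(q))/2\in C$, so
$$\delta(z)\le\frac{\beta L}{8}\|p-q\|^2.\tag{3.2}$$
If $p\ne q$ are both nearest to a point $x$, at distance $t$, then
$$\delta(z)\ge t-\sqrt{t^2-\|p-q\|^2/4}\ge\frac{\|p-q\|^2}{8t}.$$
Thus $\beta Lt\ge1$, which is impossible for $x$ close to $\bar x$. $\square$

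PROPOSITION 3.3. *Every hole of $S$ contains a point $x$ with $\mathcal D(x)=\emptyset$.*

*Proof.* The residual is positive in the hole and vanishes on its boundary. It therefore has a critical point in the hole, and Lemma 3.1(i) applies. $\square$

PROPOSITION 3.4. *Let $S$ be compact. If (1.5) holds on $\mathbb R^v$ and $\int_0^\infty dt/\beta(t)=\infty$, then $S$ is smoothly cellular.*

*Proof.* Take $x_0=0$ and put $G(r)=\int_0^rdt/\beta(t)$. By Lemma 3.1(i), $\|\nabla\rho(x)\|\ge1/\beta(\|x\|)$ off $S$. A partition of unity gives a smooth vector field $X_0$ on $\mathbb R^v\setminus S$ with
$$\langle\nabla\rho,X_0\rangle<-1,\qquad\|X_0(x)\|<2/\|\nabla\rho(x)\|\le2\beta(\|x\|).$$
Fix $r$ with $S\subseteq\mathbf B(0,r)$, and let $T$ be the maximum of $\rho$ on $\overline{\mathbf B}(0,r)$. The set $Q=\{x:G(\|x\|)\le G(r)+2T\}$ is compact. Given a neighborhood $W$ of $S$, we can therefore choose $c>0$ with $Q\cap\{\rho\le c\}\subseteq W$.

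Multiply $X_0$ by a smooth function with values in $[0,1]$ that vanishes on $\{\rho\le c/2\}$ and equals $1$ on $\{\rho\ge c\}$. This gives a smooth field on $\mathbb R^v$. Along its trajectories, $G(\|x\|)$ changes at rate at most $2$, so the field is complete. Moreover, $\rho$ does not increase along them, and it decreases at rate at least $1$ while $\rho\ge c$. The time-$T$ map is thus a diffeomorphism that fixes $S$ pointwise and sends $\overline{\mathbf B}(0,r)$ into $Q\cap\{\rho\le c\}\subseteq W$. $\square$

**4. Construction of quasi-regular inclusions.** In this section $S$ is prox-regular. Fix $u$ and $w$ as in Lemma 2.4. Fix also a smooth positive function $\kappa$ on $\mathbb R^v$ with
$$\kappa>\tfrac12\|\nabla^2w\|\quad\text{on }S.\tag{4.1}$$
If $S$ is compact, we take $\kappa$ constant.

DEFINITION 4.1. *A function $\psi:\mathbb R^v\to\mathbb R$ is* admissible *if $\psi=\delta+\kappa\delta^2$ near $S$, and $\psi$ is positive and $C^{1,1}$ off $S$. We write*
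$$Z(\psi)=\{x\notin S:\nabla\psi(x)=0\}.$$

For admissible $\psi$, the norm $\|\nabla\psi(x)\|$ tends to $1$ as $x\notin S$ approaches a point of $S$. Hence $Z(\psi)$ is closed in $\mathbb R^v$.

PROPOSITION 4.2. *Let $\psi$ be admissible. There exist a description $(F,C)$ of $S$ with $C$ a cone in $\mathbb R^{v+2}$, an open neighborhood $N\subseteq\Omega$ of $S$ on which $\psi=\delta+\kappa\delta^2$, a locally bounded function $M$ on $\mathbb R^v$, and a constant $c_0>0$ such that the following assertions hold.*

(i) *If $x\in N$, then $\pi(x)-x\in\mathcal D(x)$ and $\delta(x)\le M(x)\rho(x)$.*

(ii) *If $x\notin S$, then $\mathcal D(x)\subseteq\{d:\psi(x)+\langle\nabla\psi(x),d\rangle\le0\}$.*

(iii) *If $x\notin N$, then equality holds in* (ii), *and $\rho(x)=c_0\psi(x)$.*

*The points that are not quasi-regular are exactly those of $Z(\psi)$. If $S$ is compact, one may take $N=\{\delta<\varepsilon\}$ for any sufficiently small $\varepsilon>0$.*

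*Proof.* By (4.1) and Taylor's formula, $S$ has an open neighborhood $W\subseteq\Omega$ on which $u=w+\delta$, $\psi=\delta+\kappa\delta^2$, and
$$\big|w(x+d)-w(x)-\langle\nabla w(x),d\rangle\big|\le\big(\kappa(x)-\langle\nabla\kappa(x),d\rangle\big)\|d\|^2\quad\text{for }d=\pi(x)-x.\tag{4.2}$$
Choose a smooth function $\varepsilon>0$ with $\|\nabla\varepsilon\|\le1$ and $\{\delta\le\varepsilon\}\subseteq W$. This is possible because $\delta$ is bounded away from zero on bounded subsets of $\mathbb R^v\setminus W$. If $S$ is compact, any small constant will do. Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put
$$N=\{\delta<\varepsilon\},\qquad\chi=\chi_0(\delta/\varepsilon).$$

In $\mathbb R\times\mathbb R^v\times\mathbb R$ let $e=(0,0,1)$ and $E(y)=(1,y,u(y))$. Let $C$ be the closed convex cone generated by $e$ and all $E(y)$, $y\in\mathbb R^v$. Define
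$$F(x)=\chi(x)E(x)-\psi(x)e.\tag{4.3}$$
On $W$ this reads
$$F(x)=\chi(x)\,(1,x,w(x))-g(x)e,\qquad g=(1-\chi)\delta+\kappa\delta^2.\tag{4.4}$$
Since $\chi=1$ near $S$, Lemma 2.3(ii) shows that $F$ is $C^{1,1}$ on $W$. On the open set $\{\delta>\varepsilon\}$ we have $F=-\psi e$. Hence $F$ is $C^{1,1}$ on $\mathbb R^v$. Clearly $F(S)\subseteq C$.

For each $x$ choose $x^*\in\partial u(x)$, and consider the linear functional
$$\ell_x(a,z,s)=a\,u(x)+\langle x^*,z-ax\rangle-s.$$
Its norm $M(x)$ is locally bounded. We have $\ell_x(e)=-1$ and $\ell_x(E(y))\le0$, with equality at $y=x$. Therefore $\ell_x\le0$ on $C$, and
$$\ell_x(F(y))\le\psi(y)\quad\text{for all }y,\text{ with equality at }y=x.\tag{4.5}$$
It follows that $\psi(x)\le M(x)\rho(x)$. This proves that $F^{-1}(C)=S$, and it gives the estimate in (i).

For $x\notin S$, both sides of (4.5) are differentiable at $y=x$. Thus $\ell_x(F'(x)d)=\langle\nabla\psi(x),d\rangle$, and (ii) follows. For $x\notin N$ we have $\chi(x)=0$ and $\nabla\chi(x)=0$, so
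$$F(x)+F'(x)d=-\big(\psi(x)+\langle\nabla\psi(x),d\rangle\big)e.$$
Since $e\in C$ and $-e\notin C$, assertion (iii) holds with $c_0=d(-e,C)$.

It remains to prove the first part of (i), which is trivial for $x\in S$. Let $x\in N\setminus S$, $p=\pi(x)$, and $t=\delta(x)$. Write $D$ for the derivative at $x$ in the direction $p-x$. Then $D\delta=-t$ and $|D\varepsilon|\le t<\varepsilon$. Hence
$$D(\delta/\varepsilon)=-t(\varepsilon+D\varepsilon)/\varepsilon^2<0,$$
so that $D\chi\ge0$. Furthermore,
$$g+Dg=-t\,D\chi-(\kappa-D\kappa)t^2 .$$
Using $u(p)=w(p)$ and $u(x)=w(x)+t$, we obtain from (4.4)
$$F(x)+F'(x)(p-x)=\chi E(p)+(D\chi)E(x)+\Big[(\kappa-D\kappa)t^2-\chi\big(w(p)-w(x)-Dw\big)\Big]e.$$
The bracket is nonnegative by (4.2). The right-hand side is thus a nonnegative combination of generators of $C$, and (i) is proved.

Consequently,
$$d(0,\mathcal D(x))\le\begin{cases}M(x)\rho(x),&x\in N,\\[2pt] \rho(x)\big/\big(c_0\|\nabla\psi(x)\|\big),&x\notin N\cup Z(\psi).\end{cases}\tag{4.6}$$
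So every point outside $Z(\psi)$ is quasi-regular, whereas $\mathcal D(x)=\emptyset$ on $Z(\psi)$ by (ii). $\square$

The next two lemmas supply admissible functions. We call a set *locally finite* if it has only finitely many points in each ball.

LEMMA 4.3. (i) *There is an admissible $\psi$ for which $Z(\psi)$ is locally finite.*

(ii) *Let $\psi$ be such a function, let $Q$ be bounded, and let $U\subseteq\mathbb R^v\setminus S$ be open. Suppose that each point of $Z(\psi)\cap Q$ lies in a component of $U$ that is not contained in $\overline Q$. Then there is an admissible $\tilde\psi$, equal to $\psi$ outside $U$, for which $Z(\tilde\psi)$ is locally finite and disjoint from $Q$.*

*Proof.* (i) If $\zeta$ is a cutoff with support in $\Omega$, then $f=\zeta(\delta+\kappa\delta^2)+1-\zeta$ is admissible. Let $\zeta_1$ be a cutoff whose support misses $Z(f)$. Smooth Morse functions are dense in $C^1(\mathbb R^v\setminus S)$ for the strong Whitney topology [12, sections 2.2 and 6.1]. Take a Morse function $f_1$ so close to $f$ that
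$$\psi=f+(1-\zeta_1)(f_1-f)$$
is positive off $S$ and has no critical point in $(\operatorname{supp}\zeta_1)\setminus S$. Then $\psi$ is admissible. Near each point of $Z(\psi)$ it equals $f_1$. So $Z(\psi)$ is closed and discrete.

(ii) Let $z\in Z(\psi)\cap Q$ lie in the component $V$ of $U$, and choose $z'\in V\setminus(\overline Q\cup Z(\psi))$. Since $v\ge2$, the open set $V'=V\setminus(Z(\psi)\setminus\{z\})$ is connected. The proof of the homogeneity lemma [18, section 4] gives a diffeomorphism $\Xi$, compactly supported in $V'$, with $\Xi(z')=z$. The function $\psi\circ\Xi$ is admissible, and its critical set is $Z(\psi)$ with $z$ replaced by $z'$. Finitely many such steps produce $\tilde\psi$. $\square$

LEMMA 4.4. *Let $S$ be compact and smoothly cellular, and let $b>0$ satisfy $\{\delta\le b\}\subseteq\Omega$. There is a diffeomorphism $\Theta$ of $\{\delta<b\}$ onto $\mathbb R^v$ that is the identity on $\{\delta\le b/2\}$.*

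*Proof.* Write $S_t=\{\delta\le t\}$ and $B=\mathbf B(0,1)$. We first show that, for $0<s<s'<b$ and compact $Q$, there is a diffeomorphism $\Xi$ of $\mathbb R^v$ with
$$\Xi=\mathrm{id}\text{ on }S_s,\qquad\Xi(S_{s'})\supseteq Q.\tag{4.7}$$
By cellularity, there are a diffeomorphism $\Gamma$ and $a\in(0,s)$ with $S_a\subseteq\Gamma(B)\subseteq S_{s'}$. Take a smooth field $X$ with compact support in $\{0<\delta<s'\}$ such that $\langle n,X\rangle\le0$, with strict inequality on $\{a\le\delta\le s\}$. For large time, its flow map $\Phi$ sends $S_s$ into $S_a$ and preserves $S_{s'}$. Thus $\Gamma_1=\Phi^{-1}\circ\Gamma$ satisfies
$$S_s\subseteq\Gamma_1(B)\subseteq S_{s'}.$$
Choose a radial diffeomorphism $P$ of $\mathbb R^v$ that fixes the compact set $\Gamma_1^{-1}(S_s)\subseteq B$ pointwise and satisfies $P(B)\supseteq\Gamma_1^{-1}(Q)$. Then $\Xi=\Gamma_1\circ P\circ\Gamma_1^{-1}$ satisfies (4.7).

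Now put $s_j=(1-2^{-j})b$ and $\Theta_1=\mathrm{id}$. Define $\Theta_{j+1}=\Theta_j\circ\Xi_j$, where $\Xi_j$ satisfies (4.7) for $s=s_j$, $s'=s_{j+1}$, and $Q=\Theta_j^{-1}(\overline{\mathbf B}(0,j))$. Then $\Theta_{j+1}=\Theta_j$ on $S_{s_j}$, and $\Theta_{j+1}(S_{s_{j+1}})\supseteq\overline{\mathbf B}(0,j)$. On $\{\delta<b\}$ these maps stabilize locally to an injective local diffeomorphism whose image is $\mathbb R^v$. $\square$

**5. Characterizations.** We treat in turn the radius, the bound function, and the Lipschitz constant.

**5.1. The quasi-regular radius.** With the convention $\inf\emptyset=+\infty$, define
$$R_S(x_0)=\inf\{r>0:\overline{\mathbf B}(x_0,r)\text{ contains a hole of }S\}.$$

THEOREM 5.1. *Let $S\subseteq\mathbb R^v$ be nonempty and closed, and let $x_0\in\mathbb R^v$.*

(i) *$S$ has a description for which every point of $S$ is quasi-regular if and only if $S$ is prox-regular.*

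(ii) *If $S$ is prox-regular, the supremum of $\mathbf r_{x_0}$ over all descriptions of $S$ equals $R_S(x_0)$.*

(iii) *$S$ has a description with $\mathbf r_{x_0}=+\infty$ if and only if $S$ is prox-regular and has no holes.*

*The assertions remain true if only cones $C\subseteq\mathbb R^{v+2}$ are allowed.*

*Proof.* Assertion (i) follows from Proposition 3.2, Proposition 4.2, and Lemma 4.3(i).

Proposition 3.3 gives $\mathbf r_{x_0}\le R_S(x_0)$ for every description. If $0<r<R_S(x_0)$, then no component of $\mathbb R^v\setminus S$ is contained in $Q=\overline{\mathbf B}(x_0,r)$. Lemma 4.3 with $U=\mathbb R^v\setminus S$ gives an admissible $\psi$ with $Z(\psi)\cap Q=\emptyset$. Proposition 4.2 then gives a description with $\mathbf r_{x_0}\ge r$. This proves (ii).

The conditions in (iii) are necessary by Propositions 3.2 and 3.3. Suppose that they hold, and let $H_j$ be the bounded sets of Lemma 2.5. We construct admissible functions $\psi_j$ such that $Z(\psi_j)$ is locally finite and disjoint from $H_j$. Lemma 4.3 with $U=\mathbb R^v\setminus S$ gives $\psi_1$. Given $\psi_j$, every point of $Z(\psi_j)$ lies in an unbounded component of
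$$U=\mathbb R^v\setminus(S\cup\overline{\mathbf B}(0,j)).$$
Lemma 4.3(ii) with $Q=H_{j+1}$ therefore gives $\psi_{j+1}$, and $\psi_{j+1}=\psi_j$ on $\overline{\mathbf B}(0,j)$.

The limit $\psi$ agrees with $\psi_j$ on $\mathbf B(0,j)$ for every $j$. Hence it is admissible and $Z(\psi)=\emptyset$. Proposition 4.2 completes the proof. $\square$

**5.2. The quasi-regular bound function.** Let $\beta$ be a positive nondecreasing function on $[0,\infty)$. We say that $S$ *admits $\beta$ at $x_0$* if some description of $S$ satisfies (1.5) on all of $\mathbb R^v$, that is, $\mathbf r_{x_0}=+\infty$ and $\beta_{x_0}\le\beta$.

THEOREM 5.2. *Let $S\subseteq\mathbb R^v$ be nonempty and compact, and let $x_0\in\mathbb R^v$.*

(i) *If $\int_0^\infty dt/\beta(t)<\infty$, then $S$ admits $\beta$ at $x_0$ if and only if $S$ is prox-regular and has no holes.*

(ii) *If $\int_0^\infty dt/\beta(t)=\infty$, then $S$ admits $\beta$ at $x_0$ if and only if $S$ is prox-regular and smoothly cellular.*

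(iii) *If $S$ is prox-regular and smoothly cellular, it has a description that satisfies (1.5) on $\mathbb R^v$ with any prescribed constant $\beta>0$, and for which (1.3) converges from every initial point to a point of $S$, with $\|d_{k+1}\|=O(\|d_k\|^2)$.*

*Proof.* The necessity statements follow from Propositions 3.2–3.4. For sufficiency, take $x_0=0$. It is enough to find an admissible $\psi$ and $c>0$ with
$$\|\nabla\psi(x)\|\ge c/\beta(\|x\|)\quad\text{for all }x\notin S.\tag{5.1}$$
Indeed, $N$ can be taken bounded in Proposition 4.2, so (4.6) yields (1.5) with a constant multiple of $\beta$. Since $C$ is a cone, multiplying $F$ by that constant leaves $\mathcal D$ unchanged and removes the factor.

(i) Choose $r$ with $S\subseteq\mathbf B(0,r-1)$. By Lemma 4.3 there is an admissible $\psi_1$ with $Z(\psi_1)\cap\overline{\mathbf B}(0,r)=\emptyset$. Then $\|\nabla\psi_1\|$ is bounded away from zero on $\overline{\mathbf B}(0,r)\setminus S$.

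The function $1/\beta$ is nonincreasing and integrable, so it has a smooth integrable majorant. Hence there are $c_1>0$ and a smooth function $\theta:[0,\infty)\to[0,r)$ such that $\theta(t)=t$ on $[0,r-1]$ and $\theta'\ge c_1/\beta$. By monotonicity of $\beta$, also $\theta(t)/t\ge c_1/\beta(t)$.

The map $P(x)=\theta(\|x\|)x/\|x\|$, with $P(0)=0$, is smooth and injective, and it is the identity near $S$. At $\|x\|=t>0$, the singular values of $P'(x)$ are $\theta'(t)$ and $\theta(t)/t$. Therefore $\psi=\psi_1\circ P$ is admissible and satisfies (5.1).

(ii), (iii) Since $\beta\ge\beta(0)$, it suffices to prove (iii). Let $\Theta$ be as in Lemma 4.4, and put $\tau=\delta\circ\Theta^{-1}:\mathbb R^v\to[0,b)$. Then $\tau=\delta$ on $\{\tau\le b/2\}=\{\delta\le b/2\}$. The sets $\{\tau\le s\}$ are compact for $s<b$. Off $S$, the function $\tau$ is $C^{1,1}$ with nonzero gradient.

Choose a smooth function $\sigma$ on $(0,b)$ with $0<\sigma(s)\le s$ and
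$$\sigma(s)=\frac{s+\kappa s^2}{1+2\kappa s}\quad\text{for }s\le b/4.$$
By the compactness just noted, we may take $\sigma$ so small on $[b/2,b)$ that, whenever $\tau(x)\ge b/2$, both $\sigma(\tau(x))\le\|\nabla\tau(x)\|$ and
$$\tau\left(x-\sigma(\tau(x))\frac{\nabla\tau(x)}{\|\nabla\tau(x)\|^2}\right)<\tau(x).\tag{5.2}$$
Inequality (5.2) also holds for $0<\tau(x)<b/2$, because the new point then lies on the segment $(x,\pi(x)]$.

Let $\Lambda$ solve $\Lambda'=\Lambda/\sigma$ on $(0,b)$, with $\Lambda(s)=s+\kappa s^2$ on $[0,b/4]$. Then $\psi=\Lambda\circ\tau$ is admissible. Where $\tau\ge b/2$, we have
$$\|\nabla\psi\|=\Lambda(\tau)\|\nabla\tau\|/\sigma(\tau)\ge\Lambda(b/2).$$
Where $0<\tau<b/2$, we have $\|\nabla\psi\|=\Lambda'(\tau)$, which is also bounded away from zero. So (5.1) holds with constant $\beta$.

Apply Proposition 4.2 with $N=\{\delta<\varepsilon\}$ and $\varepsilon\le1/(8\kappa)$, and run (1.3) from any point $y$. Outside $N$, Proposition 4.2(iii) shows that the step is $-\psi\nabla\psi/\|\nabla\psi\|^2$, which is the step in (5.2). The resulting decrease of $\tau$ is continuous and positive on the compact set $\{\tau\le\tau(y)\}\setminus N$. Hence the iterates reach $N$.

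At $x\in N$ with $t=\delta(x)>0$, parts (i) and (ii) of Proposition 4.2 show that the step $d$ satisfies
$$\|d\|\le t,\qquad\langle n(x),d\rangle\le-\frac{t+\kappa t^2}{1+2\kappa t}\le-t(1-\kappa t).$$
Thus
$$\delta(x+d)^2\le\|t\,n(x)+d\|^2\le2\kappa t^3\le t^2/4.$$
The iterates therefore stay in $N$, have summable steps, and converge to a point of $S$. Finally, if $L$ is a Lipschitz constant of $F'$ on a ball containing them, then $\|d_{k+1}\|\le\beta\rho(x_{k+1})\le\frac12\beta L\|d_k\|^2$. $\square$

**5.3. The Kantorovich constant.** Rescaling $F$ decreases $\beta$ at the expense of $L$. The criterion of [16, Theorem 5.1] bounds the first step in terms of $1/(\beta L)$, so it is natural to ask how small this product can be. For $\bar x\in S$, define
$$K_S(\bar x)=\limsup_{\substack{p,q\to\bar x\\ p,q\in S,\ p\ne q}}\frac{8\,\delta\big((p+q)/2\big)}{\|p-q\|^2},$$
with the value $0$ if $\bar x$ is isolated. For a smooth curve this is the usual curvature.

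THEOREM 5.3. *Let $S$ be prox-regular and $\bar x\in S$. Consider all descriptions $(F,C)$ of sets that coincide with $S$ near $\bar x$, and all constants $\beta,L>0$ such that, near $\bar x$, (1.5) holds with $\beta$ and $F'$ is Lipschitz with modulus $L$. The infimum of $\beta L$ is $K_S(\bar x)$.*

*Proof.* Write $K=K_S(\bar x)$. Lemma 3.1(ii) and (3.2) give $K\le\beta L$. In particular, $K$ is finite by Theorem 5.1(i).

Let $A$ be the infimum of the numbers $A'\ge0$ such that
$$\langle n(x),q-\pi(x)\rangle\le A'\|q-\pi(x)\|^2\tag{5.3}$$
for all $x\notin S$ and $q\in S$ in some neighborhood of $\bar x$. By (2.1), $A$ is finite. For such $x$ and $q$, put $p=\pi(x)$, $z=(p+q)/2$, and $q'=\pi(z)$. As $x,q\to\bar x$,
$$\|q'-z\|\le\tfrac18(K+o(1))\|q-p\|^2,\qquad\|q'-p\|\le\big(\tfrac12+o(1)\big)\|q-p\|.$$
Hence
$$\langle n(x),q-p\rangle=2\langle n(x),q'-p\rangle+2\langle n(x),z-q'\rangle\le\Big(\frac A2+\frac K4+o(1)\Big)\|q-p\|^2 .$$
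It follows that $A\le K/2$.

Fix $k>K$ and a closed ball $U\subseteq\Omega$ about $\bar x$ on which (5.3) holds with $A'=k/2$. For $\mu>0$, let $F$ be a $C^{1,1}$ map with
$$F(y)=\Big(\mu y,\ \frac k2\big(\|y\|^2-\delta(y)^2\big)\Big)\quad\text{on }U,$$
and let $C=\operatorname{conv}F(S\cap U)$. The last component is a multiple of Asplund's function [2], and its gradient is $k\pi(y)$. By Lemma 2.3(i), any $L>k$ is a Lipschitz modulus of $F'$ near $\bar x$.

Let $x\notin S$ be near $\bar x$, and put $p=\pi(x)$. Direct calculation gives $F(x)+F'(x)(p-x)=F(p)\in C$, so $d(0,\mathcal D(x))\le\delta(x)$. The affine function
$$\ell(z,s)=\langle n(x)+kp,\ z/\mu-p\rangle+\frac k2\|p\|^2-s$$
satisfies
$$\ell(F(y))=\langle n(x),y-p\rangle-\frac k2\big(\|y-p\|^2-\delta(y)^2\big)\quad\text{for }y\in U.$$
So $\ell\le0$ on $C$ by (5.3), while $\ell(F(x))=\delta(x)$. The gradient of $\ell$ has norm $1+O(\mu^{-2})$ as $\mu\to\infty$, uniformly in $x$. Given $\beta>1$, we thus have $\delta(x)\le\beta\,d(F(x),C)$ for large $\mu$. Hence $F^{-1}(C)$ coincides with $S$ near $\bar x$, and (1.5) holds there. Letting $\beta\downarrow1$, $L\downarrow k$, and $k\downarrow K$ finishes the proof. $\square$

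**6. Examples.** We first illustrate the thresholds in Theorems 5.1 and 5.2. A prox-regular smoothly cellular set is contractible, because $\pi$ retracts a surrounding cell onto it.

*Example* 6.1. For the unit circle in $\mathbb R^2$, the supremum of $\mathbf r_{x_0}$ over all descriptions is $1+\|x_0\|$. The same circle in $\mathbb R^3$ has no holes, so its quasi-regular radius can be infinite. It admits $\beta(t)=(1+t)\log^2(2+t)$. Since it is not contractible, it does not admit $\beta(t)=(1+t)\log(2+t)$.

Contractibility alone does not guarantee a constant bound.

*Example* 6.2. Let $S\subseteq\mathbb R^4$ be a smoothly embedded Mazur manifold [17]. This is a compact contractible domain whose smooth boundary $\Sigma$ is connected but not simply connected. It is prox-regular and has no holes. Suppose that a smooth closed cell $B\subseteq\Omega$ contains $S$ in its interior. Then $\partial B$ is homologous to $\Sigma$ in $B\setminus\operatorname{int}S$, so $\pi:\partial B\to\Sigma$ has degree $\pm1$. Such a map is surjective on fundamental groups, which is impossible because $\partial B$ is a $3$-sphere. Hence no description of $S$ satisfies (1.5) on $\mathbb R^4$ with a constant $\beta$.

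The next example shows that quasi regularity covers solution sets for which no reformulation is regular.

*Example* 6.3. A smooth compact Möbius band $S\subseteq\mathbb R^3$ is prox-regular and has no holes. It thus has a description for which every point of $\mathbb R^3$ is quasi-regular.

Suppose that, for some description, all points of $S$ are regular, and hence quasi-regular [16, Proposition 3.3]. At a point $\bar x$ of the band, Lemma 3.1 gives multipliers $\lambda_\pm$ for the two unit normals to the surface. By (1.4), $\lambda_++\lambda_-=0$. So $\lambda_+$ is orthogonal to $C-C$, and $\langle\lambda_+,F\rangle$ is constant on $S$. By (1.4) again, $F'(x)^T\lambda_+\ne0$ for all $x\in S$. This is a continuous nowhere vanishing normal field on the band, a contradiction.

Finally, $C^{1,1}$ cannot be replaced by $C^2$ in Theorems 5.1–5.3, even for a set defined by quadratic inequalities.

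*Example* 6.4. Let
$$S=\{(s,y)\in\mathbb R^2:0\le s\le1,\ |y|\le s^2\}.$$
The description by these four inequalities satisfies (3.1) at every point of $S$: first move $s$ into $[0,1]$, and then adjust $y$. So $S$ is prox-regular by Proposition 3.2. It has no holes, and therefore has a description with infinite quasi-regular radius.

Now let $(F,C)$ be any description that satisfies (3.1) at the origin, with $F$ twice differentiable there. We claim that
$$\mathcal D((-t,0))=\emptyset\quad\text{for all small }t>0.\tag{6.1}$$
By Lemma 3.1(ii), this implies that the origin is not quasi-regular for any twice differentiable description.

Lemma 3.1(iii) gives functions $f_+,f_-,f_0$ of the form $\langle\lambda,F-F(0)\rangle$, with $\lambda\in(C-F(0))^\ominus$, whose gradients at the origin are $(0,1)$, $(0,-1)$, and $(-1,0)$. Each of them is nonpositive on $S$ and satisfies
$$f(x)+\langle\nabla f(x),d\rangle\le0\quad\text{for all }d\in\mathcal D(x).\tag{6.2}$$
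From $f_\pm(s,\pm s^2)\le0$ we get $\partial_s^2f_\pm(0)\le-2$. So $f_++f_-$ has zero gradient at the origin, and $a:=-\partial_s^2(f_++f_-)(0)\ge4$.

Suppose that $d=(d_1,d_2)\in\mathcal D((-t,0))$ along a sequence $t\downarrow0$, and put $\mu=t+\|d\|$. Applying (6.2) to $f_\pm$ and $f_0$ gives
$$|d_2|=O(t\mu),\qquad t\le d_1+O(t\mu).$$
Hence $\mu\le2d_1+O(t\mu)$. For small $t$ it follows that $0<\mu\le3d_1$ and $t\le(1+o(1))d_1$. Applying (6.2) to $f_++f_-$ gives
$$-\tfrac12at^2+a\,t\,d_1\le o(t\mu).$$
Dividing by $td_1$, we obtain $a/2\le o(1)$. This contradiction proves (6.1).

**7. Conclusion.** For inclusions with locally Lipschitz derivative, each of the three data in the criterion of Li and Ng is limited by one feature of a prox-regular solution set. The quasi-regular radius is limited by the holes. For compact sets, the growth of the bound function is governed by smooth cellularity. The local product $\beta L$ is limited by the curvature. These restrictions hold for every formulation of the problem, and our constructions show that each of them, taken separately, is exact.

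The constructions use the distance to $S$, so they establish the scope of the hypothesis and are not proposed as numerical methods. For twice differentiable or analytic maps, Example 6.4 shows that the class of solution sets is strictly smaller. We have not characterized that class.
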